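# Convex orders and exact tail bounds for sums of bounded random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein–Hoeffding method bounds the tail of a sum $S$ of $n$ independent $[0,1]$-valued random variables by a generalized moment of a sum $T$ whose terms are larger in a convex order. We show that the generalized moment can be replaced by the tail of $T$ itself. Suppose that the order preserves $m$ moments and that the terms of $T$ come from a compact family of laws with a common lattice span. Then $\mathbb P[S\ge t]\le\mathbb P[T\ge t]$ at all lattice points between $\mathbb E[T]+An^{1-1/m}$ and $(1-\eta)n$, where $A$ does not depend on $n$ or on the terms of $S$. The exponent $1-1/m$ cannot be lowered, and the upper restriction is unnecessary when the two highest lattice points carry mass. Without a common lattice, the inequality holds after a shift by any amount larger than the spans. As a consequence, for every $m$ and a dense set of moment sequences, we find at these thresholds the exact maximum of the tail given $m$ moments.

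## 1 Introduction

### 1.1 Motivation and related work

Fix an integer $m\ge1$. For $\mu=(\mu_1,\dots,\mu_m)$ put
$$\mathcal B(\mu):=\{X:\ 0\le X\le1,\ \mathbb E[X^k]=\mu_k\text{ for }k=1,\dots,m\}.$$
Our starting point is the following extremal problem.

**Problem 1.1.** *Given moment vectors $\mu^{(1)},\dots,\mu^{(n)}$ and a real number $t$, determine*
$$\psi(t):=\sup\mathbb P[S\ge t],\qquad S=X_1+\dots+X_n,$$
*where the $X_j\in\mathcal B(\mu^{(j)})$ are independent.*

The usual approach goes back to Bernstein and Hoeffding [12]. One replaces the indicator of $[t,\infty)$ by a convex function, and then replaces each $X_j$ by a variable that is larger in convex order. Pelekis, Ramon and Wang studied this method systematically. Their Theorems 1.6, 4.3 and 1.10 in [17] can be summarised as follows.

**Theorem 1.2 (Pelekis, Ramon, Wang, 2015).** *Let $X_1,\dots,X_n$ be independent and $[0,1]$-valued, and let $np=\mathbb E[S]<t<n$. Then*
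$$\mathbb P[S\ge t]\le\inf_f\frac{\mathbb E[f(T)]}{f(t)},$$
*where $f$ ranges over the non-negative convex functions that increase on $[t,\infty)$. Here $T$ may be*

*(a) a $\mathrm{Bin}(n,p)$ variable;*

*(b) a sum of independent Bernstein variables $Y_j$, given by $\mathbb P[Y_j=k/m]=\binom mk\mathbb E[X_j^k(1-X_j)^{m-k}]$;*

*(c) a sum of certain independent three-point variables determined by the means and variances of the $X_j$.*

From (a) they obtain a "missing factor" in the sense of Talagrand [20], and the bound $\frac{t-tp}{t-np}\mathbb P[T\ge t]$ for integer $t$.

Higher moments are used more efficiently by the $(m+1)$-convex order [7]. For $[0,1]$-valued variables, write $X\preceq_mY$ if
$$\mathbb E[f(X)]\le\mathbb E[f(Y)]\quad\text{for all }f\in C^{m+1}[0,1]\text{ with }f^{(m+1)}\ge0 .$$
This forces the first $m$ moments to agree, and $\preceq_1$ is the convex order. If $T$ is a sum of independent $Y_j$ with $X_j\preceq_mY_j$, the next result applies (see [18], and Theorem 1.2 and Remark 1.5 of [19]).

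**Theorem 1.3 (Pinelis, 1998).** *If $\mathbb E[(S-a)_+^m]\le\mathbb E[(T-a)_+^m]$ for all real $a$, then*
$$\mathbb P[S\ge t]\le m!\,(e/m)^m\;\mathbb P^{LC}[T\ge t],$$
*where $\mathbb P^{LC}$ is the least log-concave majorant of the tail of $T$.*

For $m=1,2$ the constants are $e$ and $e^2/2$, as in the inequalities of Bentkus [3]. They cannot be improved if one uses only the comparison of generalized moments. Further bounds involving higher moments are due to Bentkus and Juškevičius [4], Pinelis [19], Light [14], and Moucer, Taylor and Bach [16]. Fan, Grama and Liu [9] refined the missing factor.

Exact results are rarer. The prototype is Hoeffding's comparison of Bernoulli sums with binomials [11]. Dance [6] treated a threshold at distance one from the end of the range, and Ling [15] recently proved Samuels' conjecture, which concerns non-negative variables with given means.

For two *fixed* laws, the tails of high convolution powers can be compared through the theorems of Cramér and of Bahadur and Ranga Rao [2]; see Aubrun and Nechita [1]. This does not solve Problem 1.1. There the $X_j$ may depend on $j$, $n$ and $t$, and may be so close to the $Y_j$ that an error term independent of their distance hides the sign of the difference.

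### 1.2 Main results

The *span* of a non-degenerate law is the largest $d>0$ such that the law is carried by a translate of $d\mathbb Z$. It is $0$ if there is no such $d$. Call a set $\mathcal Y$ of non-degenerate laws on $[0,1]$ *admissible* if it is weakly compact and each member has $1$ in its support. Any single bounded non-degenerate law forms an admissible set after rescaling. Let $d(\mathcal Y)$ be the supremum of the spans in $\mathcal Y$.

Throughout, $S=\sum_{j=1}^nX_j$ and $T=\sum_{j=1}^nY_j$ are sums of independent $[0,1]$-valued variables, the law of each $Y_j$ belongs to an admissible set $\mathcal Y$, and $X_j\preceq_mY_j$. Nothing else is assumed about the $X_j$.

**Theorem 1.4.** *Suppose that all laws in $\mathcal Y$ have the same span $d>0$.*

*(a) For every $\eta>0$ there is $A=A(m,\mathcal Y,\eta)$ such that*
$$\mathbb P[S\ge t]\le\mathbb P[T\ge t]\tag{1}$$
*for all $n$ and all $t\in n+d\mathbb Z$ satisfying*
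$$\mathbb E[T]+An^{1-1/m}\le t\le(1-\eta)n .\tag{2}$$
*Equality holds only if $X_j$ and $Y_j$ have the same law for every $j$.*

*(b) If, in addition, every law in $\mathcal Y$ has an atom at $1-d$, then there is $A=A(m,\mathcal Y)$ such that (1) holds for all $t\in n+d\mathbb Z$ with $t\ge\mathbb E[T]+An^{1-1/m}$.*

Thus both the constant and the log-concave majorant disappear from Theorem 1.3. For $m=1$ the range begins at a constant distance from the mean. Part (b) then replaces the infimum in Theorem 1.2(b) by $\mathbb P[T\ge t]$, provided that the moment vectors stay in a compact subset of the interior of the moment space. Combined with [11], it does the same for Theorem 1.2(a).

The second result needs no lattice, and so it also covers majorants such as those of Theorem 1.2(c).

**Theorem 1.5.** *For every $\eta>0$ and $\delta>d(\mathcal Y)$ there is $A=A(m,\mathcal Y,\eta,\delta)$ such that*
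$$\mathbb P[S\ge t]\le\mathbb P[T\ge t-\delta]$$
*for all $n$ and all real $t$ satisfying (2).*

We now return to Problem 1.1. Let $\mathcal M$ be the interior of the set of $\mu$ for which $\mathcal B(\mu)$ is non-empty. For $\mu\in\mathcal M$ there is exactly one law with moments $\mu$ whose support consists of the point $1$, of $\lfloor m/2\rfloor$ points of $(0,1)$ and, when $m$ is odd, of the point $0$. Every law with such a support arises in this way [13, Chapter II]. It is called the *upper principal representation* of $\mu$. We write $\xi_\mu$ for a variable with this law and $d(\mu)$ for its span.

**Theorem 1.6.** *Let $\mathcal K\subset\mathcal M$ be compact, with $d(\mu)=d>0$ for all $\mu\in\mathcal K$, and let $\eta>0$. There is $A$ such that, for all $\mu^{(1)},\dots,\mu^{(n)}\in\mathcal K$ and all $t\in n+d\mathbb Z$ satisfying (2),*
$$\psi(t)=\mathbb P[T\ge t],$$
*where $T$ is the sum of independent variables $\xi_{\mu^{(j)}}$. The extremal laws are unique. If each $\xi_\mu$, $\mu\in\mathcal K$, has an atom at $1-d$, the formula also holds at the lattice points above $(1-\eta)n$.*

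Moving the atoms to rational positions shows that $d(\mu)>0$ on a dense subset of $\mathcal M$, for every $m$. For an example with $m=3$, prescribe mean $1/2$, variance $v\in(0,1/4)$ and skewness zero. Then the law with masses $2v,\,1-4v,\,2v$ at $0,\frac12,1$ is extremal at every $t\in\frac12\mathbb Z$ with $t\ge n/2+An^{2/3}$.

For $m\ge2$ the Bernstein variable dominates $\xi_\mu$ in convex order and has a larger variance, so its moment generating function is strictly larger on $(0,\infty)$. Take all moment vectors equal to $\mu$, and $t=xn$ with $\mu_1<x<1$. By Cramér's theorem, the bound of Theorem 1.2(b) then exceeds $\psi(t)$ by a factor exponential in $n$.

The exponent in (2) cannot be lowered, because closer to the mean a coarser lattice gives a larger tail.

**Proposition 1.7.** *Let $m\ge2$ and $\delta\ge0$. Let the $X_j$ be copies of $X$ and the $Y_j$ copies of $Y$, where $Y$ has span $d\ge0$ and $X$ has span $d'>d+2\delta$. There is $a>0$ such that, for all large $n$,*
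$$\mathbb P[S\ge t]>\mathbb P[T\ge t-\delta],$$
*where $t$ is the least point of the lattice of $S$ with $t\ge\mathbb E[T]+an^{1-1/m}$.*

We do not compute $A$, so the results concern large $n$. Nor do we find the exact value of $\psi(t)$ off the lattice or when $d(\mu)=0$. In those cases Theorem 1.5 gives $\mathbb P[T\ge t]\le\psi(t)\le\mathbb P[T\ge t-\delta]$.

The proofs keep the outline of the Bernstein–Hoeffding method but use a majorant of the indicator that is not convex. In the lattice case it equals the indicator at every lattice point. After a change of measure, each error is bounded by a multiple of the total defect in the $(m+1)$-st moments, and the gain in the exponential moment is a larger multiple of the same defect.

Section 2 collects facts on $\preceq_m$ and deduces Theorem 1.6 from Theorem 1.4. Section 3 contains the Fourier estimates, and Section 4 proves Theorems 1.4 and 1.5. Section 5 shows why the restrictions are needed.

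## 2 Higher convex orders

Both lemmas of this section are classical; see [7, 13].

**Lemma 2.1.** *If $X\preceq_mY$, there is a measure $\rho\ge0$ on $[0,1]$ such that*
$$\mathbb E[f(Y)]-\mathbb E[f(X)]=\int f^{(m+1)}\,d\rho\qquad\text{for all }f\in C^{m+1}[0,1].$$
*Its mass is $\Delta=(\mathbb E[Y^{m+1}]-\mathbb E[X^{m+1}])/(m+1)!\le1$, and $\Delta=0$ only if $X$ and $Y$ have the same law.*

*Proof.* The left side vanishes on polynomials of degree at most $m$. It is therefore a positive linear functional of $f^{(m+1)}\in C[0,1]$, and the Riesz representation theorem gives $\rho$. Taking $f(x)=x^{m+1}$ gives the mass. If $\rho=0$, all moments agree. ∎

**Lemma 2.2.** *If $\mu\in\mathcal M$ and $X\in\mathcal B(\mu)$, then $X\preceq_m\xi_\mu$. The law of $\xi_\mu$ depends continuously on $\mu$.*

*Proof.* Let $a_k$ be the atoms of $\xi_\mu$ in $(0,1)$, and put
$$\omega(x)=x^{m-2\lfloor m/2\rfloor}(1-x)\prod_k(x-a_k)^2 .$$
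This polynomial has degree $m+1$ and leading coefficient $-1$, and it is non-negative on $[0,1]$. Suppose that $f^{(m+1)}\ge0$, and let $P$ be the Hermite interpolant of $f$, of degree at most $m$, at the zeros of $\omega$. The remainder formula gives $P\ge f$ on $[0,1]$. Hence
$$\mathbb E[f(X)]\le\mathbb E[P(X)]=\mathbb E[P(\xi_\mu)]=\mathbb E[f(\xi_\mu)].$$

Now take a sequence of moment vectors tending to $\mu$. Pass to a subsequence along which the principal representations converge to some $Z\in\mathcal B(\mu)$ and their polynomials converge to some $\omega_*$. Then $\mathbb E[\omega_*(Z)]=0\le\mathbb E[\omega_*(\xi_\mu)]$, that is, $\mathbb E[Z^{m+1}]\ge\mathbb E[\xi_\mu^{m+1}]$. Since $Z\preceq_m\xi_\mu$, Lemma 2.1 shows that the two laws coincide. ∎

*Proof of Theorem 1.6.* By Lemma 2.2, the laws of $\xi_\mu$, $\mu\in\mathcal K$, form an admissible set, and $X_j\preceq_m\xi_{\mu^{(j)}}$. Apply Theorem 1.4, and note that $\xi_{\mu^{(j)}}\in\mathcal B(\mu^{(j)})$. ∎

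## 3 Non-convex test functions

In this section $\mathbb E[T]<t\le(1-\eta)n$, and $n$ exceeds a suitable constant. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $m,\mathcal Y,\eta$ and the parameters $d,\ell,\delta$ of the test functions below.

### 3.1 Change of measure

We use Cramér's transformation. Write $M_Z(z)=\mathbb E[e^{zZ}]$. The *tilted law* of $Z$ is $e^{hx}\,\mathbb P[Z\in dx]/M_Z(h)$. Let $b_j$ and $s_j^2$ be the tilted mean and variance of $Y_j$. Choose $h>0$ so that $\sum_jb_j=t$, and put $\sigma^2=\sum_js_j^2$.

As $h\to\infty$ the tilted means increase to $1$, uniformly on $\mathcal Y$ by Dini's theorem. Hence $h\le h_0(\mathcal Y,\eta)$. The tilted variance of a $[0,1]$-valued $Z$ lies between $e^{-h_0}\operatorname{Var}Z$ and $1/4$, so
$$cnh\le t-\mathbb E[T]\le nh,\qquad cn\le\sigma^2\le n.\tag{3}$$

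Let $\rho_j,\Delta_j$ be given by Lemma 2.1 for the pair $X_j,Y_j$, and define
$$D=\sum_j\Delta_j\le n,\qquad H=e^{-ht}M_T(h),\qquad e^{-\lambda}=\frac{M_S(h)}{M_T(h)}.$$
By Lemma 2.1,
$$Q_j(z):=M_{Y_j}(z)-M_{X_j}(z)=z^{m+1}\int e^{zy}\rho_j(dy).\tag{4}$$
Since $M_{X_j}(h)$ and $M_{Y_j}(h)$ lie in $[1,e^{h_0}]$, it follows that
$$cDh^{m+1}\le\lambda\le CDh^{m+1}.\tag{5}$$

Let $\varphi_j$ and $\chi_j$ be the characteristic functions of the tilted laws of $X_j$ and $Y_j$, and put $\varphi=\prod_j\varphi_j$ and $\chi=\prod_j\chi_j$. A *hybrid* is a product $\Pi=\prod_{j\in J}\theta_j$ with $\theta_j\in\{\varphi_j,\chi_j\}$ and $|J|\ge n-2$. As in Lindeberg's method,
$$\varphi-\chi=\sum_j(\varphi_j-\chi_j)\Pi_j,\qquad\Pi_j=\prod_{l<j}\varphi_l\prod_{l>j}\chi_l.\tag{6}$$
We shall often assume that
$$\operatorname{Var}S\ge\tfrac14\operatorname{Var}T.\tag{V}$$
This is automatic for $m\ge2$.

**Lemma 3.1.** *(i) For $|u|\le1$ we have $|\varphi_j(u)-\chi_j(u)|\le C\Delta_j|u|(h+|u|)^m$. For $|u|\ge1$, the function $\varphi_j-\chi_j$ and its first two derivatives are $O(\Delta_j|u|^{m+1})$.*

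*(ii) Assume (V). Every hybrid satisfies $|\Pi(u)|\le e^{-cnu^2}$ for $|u|\le1$, and $\int_I|\Pi|\le Cn^{-1/2}$ for every interval $I$ of length one.*

*(iii) Assume (V). If the law with characteristic function $\Pi$ has mean $b$ and variance $s^2$, then $cn\le s^2\le n$ and*
$$|e^{-iub}\Pi(u)-e^{-s^2u^2/2}|\le Cn|u|^3e^{-cnu^2}\qquad(|u|\le1).$$

*Proof.* We have
$$\varphi_j(u)-\chi_j(u)=\frac{\chi_j(u)Q_j(h)-Q_j(h+iu)}{M_{X_j}(h)}.$$
The numerator vanishes at $u=0$. By (4), its derivative is $O(\Delta_j(h+|u|)^m)$ for $|u|\le1$. This gives the first claim in (i), and the second is immediate from (4).

Since $\operatorname{Var}X_j\le\operatorname{Var}Y_j$, condition (V) gives $s^2\ge cn$ for every hybrid. Moreover
$$|\Pi|\le\Theta:=\exp\Big(-\tfrac12\sum_{j\in J}(1-|\theta_j|^2)\Big).$$
If $Z,Z'$ are independent with characteristic function $\theta_j$, then for $|u|\le1$
$$1-|\theta_j(u)|^2=\mathbb E[1-\cos u(Z-Z')]\ge cu^2\operatorname{Var}Z.$$
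So $\Theta(u)\le e^{-cnu^2}$ there. The function $\Theta$ is the characteristic function of a compound Poisson law, and $\Lambda(u)=(1-|u|)_+$ has a non-negative Fourier transform. If $u_0$ is the midpoint of $I$, it follows that
$$\tfrac12\int_I\Theta\le\int\Lambda(u-u_0)\Theta(u)\,du\le\int\Lambda\Theta\le Cn^{-1/2}.$$
This proves (ii).

For (iii), replace the centred factors one at a time by Gaussian factors of the same variance. Each factor changes by $O(|u|^3)$, and the product of the others has modulus at most $e^{-cnu^2}$. ∎

### 3.2 Two constructions

Put $g(x)=e^{-hx}\mathbf 1_{[0,\infty)}(x)$ and $\widehat\Phi(u)=\int\Phi(x)e^{-iux}dx$, so that $\widehat g(u)=1/(h+iu)$. To a function $\Phi$ we always associate
$$F(x)=e^{hx}\Phi(x).$$

**Lemma 3.2.** *For $0<d\le1$ there is a smooth function $\Phi=\Phi_d$ with the following properties.*

*(i) $F\ge\mathbf 1_{[0,\infty)}$, with equality on $d\mathbb Z$ and outside $(-d,d)$. Also $F\le C$.*

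*(ii) $\int\Phi=d/(1-e^{-hd})$, and $\widehat\Phi(2\pi k/d)=0$ for all integers $k\ne0$.*

*(iii) For $|u|\ge1$, the function $\widehat\Phi$ and its first two derivatives are $O(|u|^{-2m-4})$.*

*Proof.* Fix a smooth $\zeta:[0,d]\to[0,1]$ that equals $0$ near $0$ and $1$ near $d$. Put $q(x)=(e^{hx}-1)/(e^{hd}-1)$. Let $F=0$ on $(-\infty,-d]$ and $F=1$ on $[d,\infty)$, and for $0\le x\le d$ set
$$F(x-d)=\zeta(x)q(x),\qquad F(x)=1+e^{hd}(1-\zeta(x))q(x).$$
Since $q(x+d)=1+e^{hd}q(x)$, the function $F$ is smooth at $0$, and hence everywhere. Each of its derivatives is bounded uniformly in $0<h\le h_0$. Property (i) is clear.

For $0\le x\le d$,
$$\sum_{k\in\mathbb Z}\Phi(x+kd)=e^{-hx}\Big(e^{hd}q(x)+\frac1{1-e^{-hd}}\Big)=\frac1{1-e^{-hd}}.$$
Taking Fourier coefficients gives (ii).

For every $N\ge1$, integration by parts gives
$$\widehat\Phi(u)=(h+iu)^{-N}\int_{-d}^dF^{(N)}(x)e^{-(h+iu)x}\,dx,$$
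and (iii) follows. ∎

The second construction is the Beurling–Selberg approximation of $g$, due to Graham and Vaaler [10]; see also [5].

**Lemma 3.3 (Graham, Vaaler, 1981).** *For $h,\ell>0$ there are continuous integrable functions $\Phi_\ell^-\le g\le\Phi_\ell^+$, with Fourier transforms supported in $[-2\pi/\ell,2\pi/\ell]$, such that*
$$\Phi^+_\ell(x)-\Phi^-_\ell(x)=\Big(\frac{\sin(\pi x/\ell)}{\pi x/\ell}\Big)^2,\qquad\int\Phi_\ell^+=e^{h\ell}\int\Phi_\ell^-=\frac{\ell}{1-e^{-h\ell}}.$$

By a *test function* we mean either $\Phi_d$, or $e^{h\delta}\Phi^\pm_\ell(x+\delta)$ with $\delta\ge0$. We call it *adapted* if, in the first case, all laws in $\mathcal Y$ have span $d$, and if, in the second case, $\ell>d(\mathcal Y)$. Every test function satisfies
$$|\Phi(x)-g(x)|\le\frac C{1+x^2},\qquad\text{and hence}\qquad\widehat\Phi(u)=\frac1{h+iu}+O(1).\tag{7}$$

### 3.3 Low and high frequencies

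For a test function $\Phi$ define
$$\mathcal I(\Pi)=\frac1{2\pi}\int_{|u|\le1}\widehat\Phi(u)e^{-iut}\Pi(u)\,du,\qquad\mathcal J(\Pi)=\frac1{2\pi}\int_{|u|\ge1}\widehat\Phi(u)e^{-iut}\Pi(u)\,du.$$
Both quantities are real. Fourier inversion gives
$$\mathbb E[F(S-t)]=He^{-\lambda}\big(\mathcal I(\varphi)+\mathcal J(\varphi)\big),\qquad\mathbb E[F(T-t)]=H\big(\mathcal I(\chi)+\mathcal J(\chi)\big).\tag{8}$$

**Lemma 3.4.** *There is a number $r$, independent of $\Phi$, with $|r|\le C/(h^2\sqrt n)$ and*
$$\sigma\sqrt{2\pi}\;\mathcal I(\chi)=\int\Phi+r+O(n^{-1/4}).$$
*If (V) holds and $h\sqrt n\ge1$, then $|\mathcal I(\varphi)-\mathcal I(\chi)|\le CDh^{m-1}/n$.*

*Proof.* Put $K(u)=\sigma e^{-iut}\chi(u)/\sqrt{2\pi}$. Lemma 3.1, applied with $X_j=Y_j$, gives $|K(u)|\le C\sqrt n\,e^{-cnu^2}$ on $[-1,1]$ and $\int_{-1}^1K=1+O(n^{-1/2})$. Define
$$r=\int_{-1}^1\frac{K(u)}{h+iu}\,du-\frac1h.$$
The bound on $r$ follows from $|(h+iu)^{-1}-h^{-1}|\le|u|/h^2$. By (7),
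$$\widehat\Phi(u)-\frac1{h+iu}=\int\Phi-\frac1h+O(|u|^{1/2}),\qquad\int\Phi-\frac1h=O(1).$$
Integrating against $K$ proves the expansion.

Finally, (6), (7) and Lemma 3.1 give
$$|\mathcal I(\varphi)-\mathcal I(\chi)|\le CD\int|u|(h+|u|)^{m-1}e^{-cnu^2}du\le CDh^{m-1}/n .\qquad∎$$

The next lemma is the main estimate. The factor $D$ in it is what makes (1) exact, and the power $n^{-3/2}$ is what gives the exponent in (2).

**Lemma 3.5.** *If $\Phi$ is adapted, then $|\mathcal J(\chi)|\le Cn^{-3/2}$. If also (V) holds, then*
$$|\mathcal J(\varphi)-\mathcal J(\chi)|\le CDn^{-3/2}.$$

*Proof.* We may assume (V), since for the first claim we can take $X_j=Y_j$.

Suppose first that $\Phi$ comes from Lemma 3.3. Only the range $1\le|u|\le2\pi/\ell$ matters, and $\widehat\Phi$ is bounded there. As $\ell>d(\mathcal Y)$, compactness of $\mathcal Y\times[0,h_0]$ gives $|\chi_j|\le1-c$ in this range. This proves the first claim. By Lemma 3.1(i), every hybrid is at most $e^{-cn+CD}$ in modulus there. If $CD\le cn/2$, then (6) gives $|\varphi-\chi|=O(De^{-cn/2})$. Otherwise $n=O(D)$, and Lemma 3.1(ii) bounds both integrals by $O(n^{-1/2})=O(Dn^{-3/2})$.

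Now let $\Phi=\Phi_d$, and put $\tau=2\pi/d$. Let $a$ be a $C^2$ function on $\{|u|\ge1\}$ with
$$|a|+|a'|+|a''|\le|u|^{-m-3},\qquad a(k\tau)=0\quad(k\ne0).$$
We claim that every hybrid with at least $n-1$ factors satisfies
$$\Big|\int_{|u|\ge1}a(u)e^{-iut}\Pi(u)\,du\Big|\le C(1+D)n^{-3/2}.\tag{9}$$

This implies the lemma. Taking for $a$ a constant multiple of $\widehat\Phi$ gives the first claim, and also the second when $D\ge1$. When $D<1$, use (6) and apply (9) to $\Pi_j$ and $a=\widehat\Phi\cdot(\varphi_j-\chi_j)/(C\Delta_j)$, for each $j$ with $\Delta_j>0$. Lemmas 3.1(i) and 3.2 show that this choice is allowed.

To prove (9), write $u=k\tau+v$ with $|v|\le\tau/2$, and put $L_k=(1+D)(1+|k|)^{m+1}$. Since $Y_j\in1+d\mathbb Z$, we have $\chi_j(u)=e^{ik\tau}\chi_j(v)$. Also $|\chi_j(v)|\le1-cv^2$. For $|v|\le1$ this follows from the lower bound on the variance, and for $1\le|v|\le\tau/2$ from compactness, because the span is exactly $d$. By Lemma 3.1(i), every hybrid therefore satisfies
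$$|\Pi(u)|\le\min\{1,\exp(-cnv^2+CL_k)\}\qquad(|u|\ge1).\tag{10}$$
Where $cnv^2\le2CL_k$ we use Lemma 3.1(ii), and elsewhere $|\Pi|\le e^{-cnv^2/2}$. This yields
$$\int v^2|\Pi(k\tau+v)|\,dv\le CL_kn^{-3/2},\tag{11}$$
the integral being over the $v$ with $|v|\le\tau/2$ and $|k\tau+v|\ge1$.

For $k=0$ we have $v^2\ge1$, so (11) bounds that part of (9). For $k\ne0$,
$$a(u)=a'(k\tau)v+O(v^2|k|^{-m-3}),$$
and (11) handles the remainder. Since $\sum_{k\ne0}L_k|k|^{-m-3}\le C(1+D)$, it remains to prove
$$\Big|\int_{-\tau/2}^{\tau/2}vf(v)\,dv\Big|\le CL_kn^{-3/2},\qquad f(v)=e^{-ivt}\Pi(k\tau+v).\tag{12}$$

We show that $f$ nearly solves the differential equation of a Gaussian, a device familiar from the Stein–Tikhomirov method [21]. Put
$$f_j(v)=e^{-ivb_j}\theta_j(k\tau+v),\qquad b=t-\sum_{j\in J}b_j,\qquad s^2=\sum_{j\in J}s_j^2\ge cn.$$
Then $f=e^{-ivb}\prod_{j\in J}f_j$, and $0\le b\le1$ because at most one index is missing from $J$. If $\theta_j=\chi_j$, then $f_j$ is a unimodular constant times a centred characteristic function, so $f_j'+s_j^2vf_j=O(v^2)$. By Lemma 3.1(i), for either choice of $\theta_j$,
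$$f_j'+s_j^2vf_j=O(v^2+\Delta_j|k|^{m+1}).$$
Now
$$f'+s^2vf=-ibf+e^{-ivb}\sum_{j\in J}(f_j'+s_j^2vf_j)\prod_{l\in J\setminus\{j\}}f_l .$$
Each product on the right has the modulus of a hybrid. So (11) and Lemma 3.1(ii) give
$$\int_{-\tau/2}^{\tau/2}|f'+s^2vf|\,dv\le CL_kn^{-1/2}.$$
By (10),
$$\Big|\int_{-\tau/2}^{\tau/2}f'\Big|\le2\min\{1,e^{-cn+CL_k}\}=O(L_k/n).$$
Subtracting and dividing by $s^2$ proves (12). ∎

Put $\kappa=H/(\sigma\sqrt{2\pi})$. By (8) and the last two lemmas, every adapted test function satisfies
$$\mathbb E[F(T-t)]=\kappa\Big(\int\Phi+r+O(n^{-1/4})\Big).\tag{13}$$

## 4 Comparison of tails

In Sections 4.1 and 4.2 we assume (2) with $A\ge1$. Together with (3), this gives
$$n\ge A,\qquad h\ge An^{-1/m},\qquad nh^m\ge A.\tag{14}$$
The constants $c,C$ do not depend on $A$.

### 4.1 Comparison of non-convex moments

**Proposition 4.1.** *Assume (V), and let $\Phi$ be an adapted test function with $\Phi\ge g$. If $A$ is large enough, then*
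$$\mathbb E[F(S-t)]\le\mathbb E[F(T-t)],$$
*with strict inequality unless $D=0$.*

*Proof.* Let $A_1$ be a large constant, to be chosen before $A$.

*Case 1: $h\sqrt n\ge A_1$.* Since $\int\Phi\ge1/h$, equation (13) gives $\mathcal I(\chi)+\mathcal J(\chi)\ge c/(h\sqrt n)$. By Lemmas 3.4 and 3.5, and by (5) and (14),
$$\left|\frac{\mathcal I(\varphi)+\mathcal J(\varphi)}{\mathcal I(\chi)+\mathcal J(\chi)}-1\right|\le CDh^{m+1}\Big(\frac1{h\sqrt n}+\frac1{nh^m}\Big)\le\frac\lambda2$$
when $A_1$ and $A$ are large. Hence (8) gives
$$\mathbb E[F(S-t)]\le e^{-\lambda}(1+\lambda/2)\,\mathbb E[F(T-t)]\le e^{-\lambda/2}\,\mathbb E[F(T-t)].$$

If $m\ge2$ and $A\ge A_1$, then (14) shows that this is the only case.

*Case 2: $m=1$ and $h\sqrt n<A_1$.* Constants may now depend on $A_1$. By (5), $\lambda\le C$. Put $z=h+iu$. Telescoping $M_T(z)-M_S(z)$ and using (4), we get
$$\mathcal I(\chi)-e^{-\lambda}\mathcal I(\varphi)=\sum_jw_j\int e^{hy}K_j(y)\,\rho_j(dy),$$
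where
$$w_j=\frac1{M_{Y_j}(h)}\prod_{l<j}\frac{M_{X_l}(h)}{M_{Y_l}(h)}\in[c,1],\qquad K_j(y)=\frac1{2\pi}\int_{-1}^1z^2\widehat\Phi(u)e^{iu(y-t)}\Pi_j(u)\,du.$$

Let the law with characteristic function $\Pi_j$ have variance $s^2$ and mean $t-y-\beta$. The tilted mean of a $[0,1]$-valued $Z$ is $\mathbb E[Z]+h\operatorname{Var}Z+O(h^2)$. Therefore
$$\beta=b_j-y+h\sum_{l<j}(\operatorname{Var}Y_l-\operatorname{Var}X_l)+O(nh^2)\in[-C,\,C\sqrt n].$$
By (7), $z^2\widehat\Phi(u)=z+O(|z|^2)$. Lemma 3.1(ii) and (iii) then give
$$K_j(y)=\frac{e^{-\beta^2/(2s^2)}}{s\sqrt{2\pi}}\Big(h+\frac\beta{s^2}\Big)+O(n^{-3/2})\ge chn^{-1/2}-Cn^{-3/2}.$$
Since $nh\ge A$, for large $A$ we obtain
$$\mathcal I(\chi)-e^{-\lambda}\mathcal I(\varphi)\ge cADn^{-3/2}.$$

On the other hand, Lemma 3.5 and (5) give
$$|\mathcal J(\chi)-e^{-\lambda}\mathcal J(\varphi)|\le|\mathcal J(\chi)-\mathcal J(\varphi)|+\lambda|\mathcal J(\chi)|\le CDn^{-3/2}.$$
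The claim follows from (8). ∎

When $m=1$, the sum $S$ may have a small variance. Cruder tools suffice in that case.

**Lemma 4.2.** *If (V) fails and $A$ is large enough, then $\mathbb P[S\ge t]<\mathbb P[T\ge t]$.*

*Proof.* Here $m=1$ and $2D=\operatorname{Var}T-\operatorname{Var}S\ge cn$. Markov's inequality and (5) give
$$\mathbb P[S\ge t]\le He^{-\lambda}\le He^{-cnh^2}.$$
Equation (13), applied to $\Phi_2^-$, gives $\mathbb P[T\ge t]\ge cH/(h\sqrt n)$ when $h\sqrt n$ is large. So the claim holds if $h\sqrt n\ge A_2$, for a suitable constant $A_2$.

Suppose that $h\sqrt n<A_2$. Put $b=t-\mathbb E[T]$, $s^2=\operatorname{Var}S$ and $\sigma_0^2=\operatorname{Var}T$. Then $A\le b\le C\sigma_0$ and $s\le\sigma_0/2$. By the Berry–Esseen theorem, $\mathbb P[T\ge t]\ge c_1$ for a constant $c_1>0$. If $s^2<c_1b^2$, Chebyshev's inequality finishes the proof. Otherwise $b/s\le c_1^{-1/2}$, and the Berry–Esseen theorem for both sums gives
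$$\mathbb P[T\ge t]-\mathbb P[S\ge t]\ge\int_{b/\sigma_0}^{b/s}\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx-\frac Cs\ge\frac{cb-C}s>0.\qquad∎$$

### 4.2 Proofs of Theorems 1.4(a) and 1.5

By Lemma 4.2 we may assume (V) in both proofs.

*Proof of Theorem 1.4(a).* Take $\Phi=\Phi_d$. Since $T-t\in d\mathbb Z$, Lemma 3.2(i) and Proposition 4.1 give
$$\mathbb P[S\ge t]\le\mathbb E[F(S-t)]\le\mathbb E[F(T-t)]=\mathbb P[T\ge t].$$
Equality forces $D=0$, and then the laws agree by Lemma 2.1. ∎

*Proof of Theorem 1.5.* Choose $\ell$ with $d(\mathcal Y)<\ell<\delta$, and put $L=\int\Phi_\ell^+\ge1/h$. Proposition 4.1 and (13), applied to $\Phi_\ell^+$, give
$$\mathbb P[S\ge t]\le\kappa\big(L+r+O(n^{-1/4})\big).$$
For the test function $e^{h\delta}\Phi_\ell^-(x+\delta)$ we have $F\le\mathbf 1_{[-\delta,\infty)}$. So (13) gives
$$\mathbb P[T\ge t-\delta]\ge\kappa\big(e^{h(\delta-\ell)}L+r+O(n^{-1/4})\big).$$
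Now $(e^{h(\delta-\ell)}-1)L\ge\delta-\ell>0$. Since $n\ge A$, this exceeds the error terms when $A$ is large. ∎

### 4.3 Proof of Theorem 1.4(b)

By compactness there is $\gamma>0$ such that $p_j:=\mathbb P[Y_j=1]\ge\gamma$ and $\mathbb P[Y_j=1-d]\ge\gamma$ for all $j$. We shall find $\eta_1>0$ such that (1) holds for $t=n-kd$ whenever $k$ is an integer with $0\le k\le\eta_1n$. Part (a), with $\eta=\eta_1d$, covers the remaining thresholds below $n$, and the case $t>n$ is trivial.

The function $(1+(x-1)/d)_+^{m+2}$ has a non-negative $(m+1)$-st derivative. Hence
$$\mathbb E\big[(1-(1-X_j)/d)_+^{m+2}\big]\le p_j.\tag{15}$$
In particular $\mathbb P[X_j=1]\le p_j$, which settles $k=0$. Let $k\ge1$, so that $n\ge1/\eta_1$. Put
$$W=[1-5d/4,\,1-d/2],\qquad q_j=\mathbb P[X_j\in W],\qquad\varepsilon=\gamma e^{-3/\gamma}.$$

*Case 1: $\sum_jq_j\le\varepsilon n$.* For all sufficiently small $x>0$ and all $v\ge0$,
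$$x^v\le(1-v)_+^{m+2}+2x\,\mathbf 1_{[1/2,\,5/4]}(v)+x^{5/4}.\tag{16}$$
For $v\le1/2$ this follows from $1-v\ge e^{-2v}$, and for $v\ge1$ it is clear. For $1/2<v<1$, either $x^v\le2x$ or $1-v\ge\ln2/\ln(1/x)$. In the latter case $(1-v)^{m+2}\ge\sqrt x\ge x^v$ for small $x$.

Take $x=k/(\varepsilon n)$, with $\eta_1$ so small that (16) holds and $x^{1/4}\le\varepsilon$. By (15) and (16),
$$\mathbb E\big[x^{(1-X_j)/d}\big]\le p_j+x(2q_j+\varepsilon)\le p_j\exp\big(x(2q_j+\varepsilon)/\gamma\big).$$
Markov's inequality gives
$$\mathbb P[S\ge t]\le x^{-k}e^{3k/\gamma}\prod_jp_j=\Big(\frac{\gamma n}k\Big)^k\prod_jp_j\le\binom nk\gamma^k\prod_jp_j\le\mathbb P[T=t].$$
The last step counts the outcomes in which $k$ of the $Y_j$ equal $1-d$ and the others equal $1$.

*Case 2: $\sum_jq_j>\varepsilon n$.* At least $\varepsilon n/2$ indices have $q_l\ge\varepsilon/2$. Fix $j$, and let $R=\sum_{l\ne j}Z_l$ be an independent sum in which $Z_l$ has the law of $X_l$ for $l<j$ and that of $Y_l$ for $l>j$. If $\eta_1$ is small, at least $\varepsilon n/4$ of these terms satisfy $\mathbb P[Z_l\in W]\ge\varepsilon/2$.

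Let $s\ge t-2$. On the event $R\ge s$ we have $\sum_{l\ne j}(1-Z_l)\le kd+1$, so at most $4k/d$ of the $Z_l$ lie in $W$. Therefore
$$\begin{aligned}\frac{4k}d\,\mathbb P[R\ge s]&\ge\sum_{l\ne j}\mathbb P[Z_l\in W,\ R\ge s]\\&\ge\sum_{l\ne j}\mathbb P[Z_l\in W]\;\mathbb P[R-Z_l\ge s-1+5d/4]\\&\ge\frac{\varepsilon^2n}8\,\mathbb P[R\ge s+5d/4].\end{aligned}$$
Consequently
$$\mathbb P[R\ge s+5d/4]\le\frac{32\eta_1}{d\varepsilon^2}\,\mathbb P[R\ge s].\tag{17}$$

Fix $F_0\in C^{m+1}(\mathbb R)$ that equals $(1+x/d)_+^{m+2}$ for $x\le3d/4$, is at least $1$ on $[3d/4,d]$, and equals $1$ on $[d,\infty)$. Then $F_0\ge\mathbf 1_{[0,\infty)}$, with equality on $d\mathbb Z$. Moreover
$$F_0^{(m+1)}\ge c_0\mathbf 1_{[-d/2,\infty)}-C_0\mathbf 1_{[3d/4,\infty)}$$
for positive constants $c_0,C_0$ depending only on $m$ and $d$.

Let $G(y)=\mathbb E[F_0(R+y-t)]$ for $0\le y\le1$. By (17) with $s=t-y-d/2$, we have $G^{(m+1)}\ge0$ once $\eta_1$ is small. Hence $\mathbb E[G(X_j)]\le\mathbb E[G(Y_j)]$. Replacing $X_n,\dots,X_1$ in turn gives
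$$\mathbb P[S\ge t]\le\mathbb E[F_0(S-t)]\le\mathbb E[F_0(T-t)]=\mathbb P[T\ge t].\qquad∎$$

## 5 Limits of the comparison

*Proof of Proposition 1.7.* First let $m=2$. We use Esseen's expansion [8]. Let $U$ be a sum of $n$ independent copies of a bounded variable with variance $v^2>0$, third central moment $\nu$ and span $d_0\ge0$. Then, uniformly in $x$,
$$\mathbb P\big[U\ge\mathbb E[U]+xv\sqrt n\big]=\int_x^\infty\phi+\frac{\phi(x)}{v\sqrt n}\Big(\frac{\nu(x^2-1)}{6v^2}+\vartheta d_0\Big)+o(n^{-1/2}).$$
Here $\phi$ is the standard normal density, $|\vartheta|\le1/2$, and $\vartheta=1/2$ at lattice points. Take $a=v$, the common standard deviation of $X$ and $Y$. Then $x\to1$, so the terms with $\nu$ are negligible, and
$$\mathbb P[S\ge t]-\mathbb P[T\ge t-\delta]\ge\frac{\phi(1)}{v\sqrt n}\Big(\frac{d'-d}2-\delta+o(1)\Big)>0.$$

Now let $m\ge3$. By (3), $an^{-1/m}\le h\le Can^{-1/m}$ for large $n$. Hence $h\to0$, $h\sqrt n\to\infty$ and $r=o(1/h)$. Use the test function $\Phi_{d'}$, for which $\mathbb P[S\ge t]=\mathbb E[F(S-t)]$.

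Let $v$ now denote the distance from $u$ to $(2\pi/d')\mathbb Z$. Since $X$ has span $d'$, we have $|\varphi(u)|\le e^{-c'nv^2}$ for some $c'>0$ depending on $X$. By Lemma 3.2, $|\widehat\Phi(u)|\le Cv/u^2$ for $|u|\ge1$. Thus $\mathcal J(\varphi)=o(n^{-1/2})$.

Lemma 3.4 gives $|\mathcal I(\varphi)-\mathcal I(\chi)|\le Ch^{m-1}=o(n^{-1/2})$, and (5) gives $\lambda\le Ca^mh$. So, by (8) and Lemma 3.4,
$$\mathbb P[S\ge t]=\kappa e^{-\lambda}\Big(\frac1h+r+\frac{d'}2+o(1)\Big)\ge\kappa\Big(\frac1h+r+\frac{d'}2-Ca^m+o(1)\Big).$$

Choose $\ell$ with $d<\ell<d'-2\delta$. Equation (13), applied to $e^{h\delta}\Phi_\ell^+(x+\delta)$, gives
$$\mathbb P[T\ge t-\delta]\le\kappa\Big(\frac1h+r+\delta+\frac\ell2+o(1)\Big).$$
It remains to take $a$ small. ∎

Such pairs exist for every $m\ge2$. Let $N=m+1$ and $B\sim\mathrm{Bin}(N,1/2)$. Put $Y=B/N$, and let $X$ be $Y$ conditioned on $N-B$ being odd. Then
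$$\mathbb E[f(Y)]-\mathbb E[f(X)]=2^{-N}\sum_{k=0}^N(-1)^{N-k}\binom Nkf(k/N).$$
This is a positive multiple of an $N$-th finite difference of $f$, so $X\preceq_mY$. The spans of $Y$ and $X$ are $1/N$ and $2/N$, and the lattice of $S$ is contained in that of $T$. Proposition 1.7 with $\delta=0$ therefore shows that $An^{1-1/m}$ cannot be replaced in Theorem 1.4 by any quantity of smaller order.

The same is true for $m=1$. Let the $Y_j$ be Bernoulli with mean $1/2$, let $n$ be odd, and let $t=(n+1)/2$. Take $X_1=Y_1$, $X_2=Y_2$, $X_3=Y_3$ and $X_j=1/2$ otherwise; both tails equal $1/2$, so the equality statement fails at distance $1/2$ from the mean. The inequality itself fails for Bernoulli $Y_j$ with mean $2/3$ and $n\equiv1\pmod 3$. Take $X_1=Y_1$, $X_j=2/3$ otherwise, and $t=\mathbb E[T]+1/3$. Then $\mathbb P[S\ge t]=2/3$, while $\mathbb P[T\ge t]\to1/2$.

Next, the atom at $1-d$ is needed in Theorem 1.4(b). Let $m=1$, and let the $Y_j$ have a common law of span $d$ with no such atom. This law has an atom below $1-d$. Move a little mass from that atom and from $1$ to the point $1-d$, preserving the mean. The result is a variable $X_1\preceq_1Y_1$ with $\mathbb P[X_1\ge1-d]>\mathbb P[Y_1=1]$. With $X_j=Y_j$ for $j\ge2$, inequality (1) fails at $t=n-d$.

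Finally, Theorem 1.5 can fail for $\delta<d(\mathcal Y)$. Let the $Y_j$ be Bernoulli with mean $p$, and choose $\theta$ with $\max\{p,\delta\}<\theta<1$. Let $X_1$ take the values $0$ and $\theta$ and have mean $p$, and let $X_j=Y_j$ for $j\ge2$. Since $\mathbb P[X_1=\theta]>p$, every integer $k$ with $0\le k<n$ satisfies
$$\mathbb P[S\ge k+\theta]>\mathbb P[T\ge k+1]=\mathbb P[T\ge k+\theta-\delta].$$

## References

1. G. Aubrun, I. Nechita, Stochastic domination for iterated convolutions and catalytic majorization, *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009).
2. R. R. Bahadur, R. Ranga Rao, On deviations of the sample mean, *Ann. Math. Statist.* 31 (1960).
3. V. Bentkus, On Hoeffding's inequalities, *Ann. Probab.* 32 (2004), 1650–1673.
4. V. Bentkus, T. Juškevičius, Bounds for tail probabilities of martingales using skewness and kurtosis, arXiv:1111.6358.
5. E. Carneiro, F. Littmann, Entire approximations for a class of truncated and odd functions, arXiv:1309.1527.
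6. C. R. Dance, An inequality for the sum of independent bounded random variables, arXiv:1210.6484.
7. M. Denuit, C. Lefèvre, M. Shaked, The $s$-convex orders among real random variables, with applications, *Math. Inequal. Appl.* 1 (1998).
8. C.-G. Esseen, Fourier analysis of distribution functions, *Acta Math.* 77 (1945).
9. X. Fan, I. Grama, Q. Liu, Sharp large deviation results for sums of independent random variables, arXiv:1206.2592.
10. S. W. Graham, J. D. Vaaler, A class of extremal functions for the Fourier transform, *Trans. Amer. Math. Soc.* 265 (1981).
11. W. Hoeffding, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* 27 (1956).
12. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.
13. S. Karlin, W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.
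14. B. Light, Concentration inequalities using higher moments information, arXiv:2006.05130.
15. Z. Ling, On Samuels' conjecture, arXiv:2608.18392.
16. C. Moucer, A. Taylor, F. Bach, Constructive approaches to concentration inequalities with independent random variables, arXiv:2408.16480.
17. C. Pelekis, J. Ramon, Y. Wang, On the Bernstein–Hoeffding method, arXiv:1503.02284.
18. I. Pinelis, Optimal tail comparison based on comparison of moments, *Progr. Probab.* 43 (1998).
19. I. Pinelis, On the Bennett–Hoeffding inequality, arXiv:0902.4058.
20. M. Talagrand, The missing factor in Hoeffding's inequalities, *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995).
21. A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.* 25 (1980).
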